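# The Price of Harmless Regularization: Tight Logarithmic Rates for Dynamic Barrier Gradient Descent on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic barrier gradient descent (Gong, Liu and Liu, 2021) is designed to reduce an auxiliary loss $f$ without hurting a main loss $g$. Its guarantees bound gradient norms. We determine how fast it reduces the main loss itself. Let both losses be convex and 1-smooth on $\mathbb R^d$. Suppose that $g$ has a minimizer within unit distance of the start, at which $f$ exceeds its infimum by at most one. With the default barrier, the worst-case gap in $g$ at time $T$ is $\Theta_d((\log T)^{-2-4/d})$ for each $d\ge2$, and $\Theta((\log T)^{-2})$ over all dimensions. Gradient descent on $g$ alone achieves $O(1/T)$. These rates hold for the continuous-time flow, and for the best of $T$ iterates under the best step sizes in $(0,1]$. Among the barriers $\|\nabla g\|^\tau$, the default exponent is critical: the flow has a polynomial rate for $1<\tau<2$, and can fail to minimize $g$ for $\tau>2$. If $f$ may be non-convex, the flow can fail for every $\tau>1$. The same planar example shows that neither exponent in the original lexicographic stationarity bound can be improved.

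## 1 Introduction

Training a model often involves a main loss $g$ and a side loss $f$ that should only break ties. This preference is expressed by the lexicographic problem

$$\min_{\theta\in\mathbb R^d} f(\theta)\quad s.t.\quad g(\theta)\le g^*:=\inf g .$$

Gong, Liu and Liu (2021) approach it by *dynamic barrier gradient descent*, which iterates $\theta\leftarrow\theta-\epsilon\,v(\theta)$ with

$$v=\nabla f+\lambda\nabla g,\qquad \lambda=\frac{[\phi-\langle\nabla f,\nabla g\rangle]_+}{\|\nabla g\|^2}.\tag{1}$$

Thus $v$ is the vector nearest to $\nabla f$ that satisfies $\langle\nabla g,v\rangle\ge\phi$. Their recommended barrier is

$$\phi=\min\big(\alpha(g-\hat g),\ \beta\|\nabla g\|^2\big),\qquad \hat g\le g^*,\tag{2}$$

with $\alpha=\beta=1$ by default. They analyze the flow $\dot\theta_t=-v(\theta_t)$. For $\phi=\beta\|\nabla g\|^\tau$, losses bounded below and bounded gradients, their Proposition 3.7 gives

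$$\min_{s\le t}\phi(\theta_s)=O(1/t),\qquad \min_{s\le t}\|v(\theta_s)\|^2=O\big(t^{-(1-1/\tau)}\big).\tag{3}$$

The method is offered as *harmless regularization*. Indeed, $\phi=\|\nabla g\|^2$ forces $g$ to fall at least as fast as it would under its own gradient flow from the current point. This leaves two questions.

- *Loss values.* For convex losses, does this pointwise guarantee yield anything like the $O(1/t)$ rate of gradient descent?
- *Stationarity.* Can the exponents in (3) be improved?

Both answers are negative. The side loss can steer the parameters to places where $\nabla g$ is small although $g$ is far from optimal, and there the barrier demands almost nothing.

**Our Contributions** For normalized smooth convex losses (Assumption 2.1) and the default barrier, we prove matching lower and upper bounds on the main loss (Sections 3.1–3.2). In the worst case, reaching $g\le g^*+\varepsilon$ takes time

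$$\exp\big(\Theta_d(\varepsilon^{-d/(2d+4)})\big)\ \text{ in dimension } d\ge 2,\qquad \exp\big(\Theta(\varepsilon^{-1/2})\big)\ \text{ over all dimensions}.$$

The lower bound covers the flow and all step sizes in $(0,1]$. It holds even when $g$ has a unique minimizer within unit distance of the start. Section 3.3 shows that $\tau=2$ is the threshold for minimizing $g$ when both losses are convex. Section 3.4 shows that (3) has optimal exponents, already for a convex $g$ in the plane and a non-convex $f$.

## 2 Main Construction

**Assumption 2.1.** *The losses $f,g:\mathbb R^d\to\mathbb R$ are convex with 1-Lipschitz gradients. Some minimizer $\theta^*$ of $g$ satisfies $\|\theta_0-\theta^*\|\le1$ and $f(\theta^*)-\inf f\le1$.*

Write $\mathcal P_d$ for this class of problems $(f,g,\theta_0)$. On it we have $\|\nabla g\|^2\le2(g-g^*)$, so the default barrier satisfies

$$\tfrac12\|\nabla g\|^2\le\phi\le\|\nabla g\|^2.\tag{4}$$

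A *run* is either a solution of the flow, or the polygon through iterates with arbitrary, possibly adaptive, step sizes $\epsilon_i\in(0,1]$. The $i$-th iterate is placed at time $\epsilon_0+\dots+\epsilon_{i-1}\le i$. These times are the *grid times*; for the flow, every time is a grid time. A run stops if it finds a minimizer of $g$.

**Chains of Directions** The hard trajectory travels ever longer distances along directions $q_1,q_2,\dots$. Each direction must be separated by a hyperplane from those that follow.

**Definition 2.2.** *A chain of length $N\le\infty$ consists of vectors $q_0,\dots,q_N$ and $n_1,\dots,n_N$ of norm at most one, and positive gaps with $\delta_k/4\le\delta_{k+1}\le\delta_k$. We require $\langle q_i,q_j\rangle\ge\frac12$ for all $i,j$, and that $A_{kj}=\langle n_k,q_j\rangle/\delta_k$ satisfy*

$$A_{k,k-1}=1,\qquad A_{kk}=0,\qquad A_{kj}\le0\ \ (j>k),\qquad |A_{kj}|\le4^{|k-j|}\ \ (j\le k+1).$$

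**Lemma 2.3.** *Let $d,N\ge2$ and $0<\zeta\le1$. There exist:*

*1) a chain of length $N$ in $\mathbb R^d$ with constant gap $\delta\ge c_dN^{-2/d}$;*

*2) a chain of length $N$ in $\mathbb R^{N+2}$ with constant gap $1/\sqrt2$;*

*3) an infinite chain in $\mathbb R^d$ with $\delta_k\ge c_{d,\zeta}\,k^{-2(1+\zeta)/d}$.*

**The Two Losses** Fix a chain and let $K=1000$. Choose positive nonincreasing sequences $\eta_k$ and $D_k$, in which each term is at least half of the previous one. Choose also levels $\gamma_k$, so that

$$D_k\le\eta_k\le\frac1{16K},\qquad \sum_kD_k\le\frac12,\qquad 0<\gamma_1\le\frac{\eta_1\delta_1^2}{K},\qquad \gamma_{k+1}=(1-8K\eta_k)\gamma_k.\tag{5}$$

Define corners $x_k=\sum_{j<k}K^jq_j$, speeds $\sigma_k=D_kK^{-k}$ and velocities $u_k=\sigma_kq_k$, with $u_{N+1}=0$. Start at $\theta_0=x_1=q_0$. The side loss is a sum of smoothed hinges:

$$f(\theta)=\sum_{k\ge1}h_k(z_k(\theta)),\qquad z_k(\theta)=\langle u_k-u_{k+1},\,x_{k+1}-\theta\rangle .$$

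Here $h_k(0)=0$, $h_k'(z)=\min(1,[z]_+/\mu_k)$ and $\mu_k=D_k\eta_k/100$. The main loss is a smoothed maximum of affine functions:

$$g(\theta)=\min_y\Big\{g_0(y)+\tfrac12\|y-\theta\|^2\Big\},\qquad g_0=\max\big(0,\ \sup_km_k\big),$$

$$m_k(\theta)=\frac{\gamma_k}2+\langle p_k,\theta-x_k\rangle,\qquad p_k=\gamma_kK^{1-k}\Big(\frac{n_k}{\delta_k}-\eta_kq_k\Big).$$

**Proposition 2.4.** *This problem belongs to $\mathcal P_d$, with $\theta^*=0$ and $g^*=0$. Suppose that $\phi\le\beta\|\nabla g\|^\tau$, where $\beta,\tau>0$, and that*

$$\beta\Big(\frac{4\gamma_k}{\delta_kK^{k-2}}\Big)^\tau\le\frac{D_k\eta_k\gamma_k}{8K^{2k}}\qquad\text{for }1\le k<N.\tag{6}$$

*Then every run satisfies $g(\theta_t)\ge\gamma_k/4$ whenever $t\le K^{2k}$ and $k<N$. Moreover, $\lambda=0$ at all grid times in this range.*

**Where the Rate Comes From** Travelling from $x_k$ to $x_{k+1}$ takes time about $K^{2k}/D_k$ and lowers $f$ by about $D_k$. On this edge $\|\nabla g\|\approx\gamma/(\delta K^k)$, so the default barrier demands that $g$ fall by only about $\gamma^2/(\delta^2D_k)$. With $D_k\approx1/N$ and $\gamma\approx\delta^2/N^2$, the main loss stays of order $\gamma$ on all $N$ edges. Together these take time exponential in $N$.

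## 3 Theoretical Analysis

All proofs are in Section 5.

### 3.1 Lower Bounds for Convex Losses

**Theorem 3.1.** *For all $d\ge2$ and $T\ge2$ there is a problem in $\mathcal P_d$, in which $g$ has a unique minimizer, such that every run with a barrier $\phi\le\|\nabla g\|^2$ satisfies*

$$g(\theta_t)-g^*\ge c_d\,(\log T)^{-2-4/d}\qquad\text{for all }t\le T .$$

*If $d\ge4+\log T$, the right side can be replaced by $c\,(\log T)^{-2}$ with an absolute constant $c>0$.*

The theorem allows any $\hat g$ in (2), so knowing $g^*$ does not help. It also covers the constrained version of the method, in which $\hat g>g^*$ is a strictly feasible threshold.

For comparison, take $T$ gradient steps of size $1/(1+\sqrt T)$ on the fixed combination $f+\sqrt T\,g$. The standard bound for gradient descent shows that this combination ends at most $T^{-1/2}$ above its value at $\theta^*$. Hence $f-f(\theta^*)\le T^{-1/2}$ and $g-g^*\le2T^{-1/2}$, throughout $\mathcal P_d$.

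Nearly the same slowdown occurs on one problem for all time.

**Theorem 3.2.** *For all $d\ge2$ and $\zeta>0$ there are a problem in $\mathcal P_d$ and a constant $c>0$ with the following property. Every run with $\phi\le\|\nabla g\|^2$ satisfies*

$$g(\theta_t)-g^*\ge c\,(\log T)^{-2-4/d-\zeta}\qquad\text{for all }T\ge2\text{ and }t\le T.$$

### 3.2 Matching Upper Bounds

**Theorem 3.3.** *Let $d\ge2$.*

*1) Let $f,g$ be convex and continuously differentiable. Suppose that a minimizer $\theta^*$ of $g$ satisfies $\|\theta_0-\theta^*\|\le R$ and $f(\theta^*)-\inf f\le D$, where $R,D>0$. If $\phi$ is continuous and $\phi\ge\beta\|\nabla g\|^2$, then the flow satisfies*

$$g(\theta_T)-g^*\le\frac D\beta\min\Big(\frac{420}{\Lambda^2},\ \frac{C_d}{\Lambda^{2+4/d}}\Big),\qquad \Lambda=\log\Big(1+\frac{2DT}{R^2}\Big).\tag{7}$$

*2) On $\mathcal P_d$, take $T\ge2$ steps of size $T^{-5/6}$ with the default barrier. Then some iterate satisfies*

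$$g-g^*\le\min\big(C(\log T)^{-2},\ C_d(\log T)^{-2-4/d}\big).$$

The elementary estimate $\|\theta_t-\theta^*\|^2\le R^2+2Dt$ gives only $O(1/\log T)$. The second logarithm comes from a Lyapunov function showing that this estimate cannot be tight at many time scales. The exponent $4/d$ comes from a packing bound showing that the chains of Lemma 2.3 are as long as possible, up to constants.

**Corollary 3.4.** *With the default barrier, the worst-case value of $g-g^*$ is $\Theta_d((\log T)^{-2-4/d})$ over $\mathcal P_d$, for $d\ge2$, and $\Theta((\log T)^{-2})$ over $\bigcup_d\mathcal P_d$. This holds for the flow at time $T$, and for the best iterate in $T$ steps under the best step size rule with values in $(0,1]$.*

### 3.3 The Default Exponent Is Critical

**Proposition 3.5.** *Let $\phi=\beta\|\nabla g\|^\tau$ with $\beta>0$.*

*1) If $1<\tau<2$, then on $\mathcal P_d$ the flow satisfies $g(\theta_t)-g^*=O\big(t^{-(2-\tau)/(2\tau-2)}\big)$.*

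*2) If $\tau>2$, there is a problem in $\mathcal P_2$ on which $g-g^*$ stays above a positive constant along every run.*

Raising $\tau$ improves the second bound in (3), but beyond $\tau=2$ the main loss need not be minimized at all. In the other direction, $\tau=4/3$ restores the rate $O(1/t)$ for the flow on convex losses.

### 3.4 Non-convex Side Losses and Stationarity Rates

**Theorem 3.6.** *Let $\tau>1$, $\beta>0$ and $\bar\kappa>1$. There are smooth $f,g:\mathbb R^2\to\mathbb R$ with bounded first and second derivatives, such that $f$ is bounded and $g$ is convex and attains its minimum $0$, with the following property. For some starting point and some $\kappa\in(1,\bar\kappa)$, the flow with $\phi=\beta\|\nabla g\|^\tau$ satisfies*

$$g(\theta_t)\to\tfrac12,\qquad \phi(\theta_t)\asymp t^{-\kappa},\qquad \|v(\theta_t)\|^2\asymp t^{-\kappa(1-1/\tau)}\qquad(t\to\infty).$$

Thus neither exponent in (3) can be increased. Also, for every $\tau$ at which both bounds in (3) tend to zero, a side loss can prevent a convex main loss from being minimized.

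### 3.5 Related Works

**Dynamic Barriers** Cao et al. (2025) prove discrete-time stationarity bounds for (1) on non-convex losses. Ahmadi et al. (2026) and Cortild et al. (2026) treat stochastic variants. These results bound $\|\nabla g\|$ and the stationarity residual. We know of no earlier matching bounds on $g-g^*$ for the barrier (2).

**Convex Lexicographic Optimization** Other methods have polynomial rates for $g-g^*$, for example with a strongly convex $f$ (Sabach and Shtern, 2017) or a compact domain (Jiang et al., 2023). The impossibility result of Zhang et al. (2024) concerns approximating the optimal value of $f$. Our lower bounds concern $g$, which is easy to minimize on $\mathcal P_d$.

**Techniques** Smoothed maxima of affine functions are standard hard instances (Guzmán and Nemirovski, 2015). Siegel and Wojtowytsch (2023) use widely separated scales to construct slow convex gradient flows. Our cap-packing argument, and our placement of points on a convex surface at spacing $\sqrt\delta$, follow ideas from polytope approximation (Dudley, 1974; Arya et al., 2016). Separating a point from the later part of a descent curve goes back to Manselli and Pucci (1991).

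## 4 Conclusion, Limits, Future Directions

A barrier that matches the instantaneous progress of gradient descent can still be exponentially slower, even on smooth convex losses. We have determined the exact worst-case order of this slowdown.

The results concern update (1) with exact gradients; they are not oracle lower bounds. The constants are not optimized. The slowdown needs a trajectory that travels far. If the flow stays within distance $\bar R$ of $\theta^*$, then $\phi\ge\beta\|\nabla g\|^2$ gives $g-g^*\le\bar R^2/(\beta t)$. For this reason the problem in Theorem 3.1 depends on $T$, and the main loss in Theorem 3.2 has an unbounded set of minimizers. We have not determined the exact rate for $1<\tau<2$, nor the effect of steps larger than one.

## References

- M. M. Ahmadi, J. Cao, A. Mokhtari, E. Yazdandoost Hamedani. Stochastic dynamic barrier perturbed gradient methods for nonconvex simple bilevel optimization. arXiv:2607.10957, 2026.
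- S. Arya, G. D. da Fonseca, D. M. Mount. On the combinatorial complexity of approximating polytopes. arXiv:1604.01175, 2016.
- J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. On the complexity of finding stationary points in nonconvex simple bilevel optimization. arXiv:2507.23155, 2025.
- D. Cortild, M. Staudigl, J. Peypouquet, C. Cartis. Stochastic nonconvex bilevel optimization: improved rates without rare-visit assumption. arXiv:2609.06580, 2026.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- C. Gong, X. Liu, Q. Liu. Bi-objective trade-off with dynamic barrier gradient descent. *NeurIPS*, 2021.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
- R. Jiang, N. Abolfazli, A. Mokhtari, E. Yazdandoost Hamedani. A conditional gradient-based method for simple bilevel optimization with convex lower-level problem. *AISTATS*, 2023.
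- P. Manselli, C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata* 38, 1991.
- S. Sabach, S. Shtern. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* 27, 2017.
- J. W. Siegel, S. Wojtowytsch. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. Preprint, 2023.
- H. Zhang, L. Chen, J. Xu, J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. *NeurIPS*, 2024.

## 5 Proofs

### 5.1 Proof of Lemma 2.3

For 2), take an orthonormal basis $e_{-1},\dots,e_N$ and put $q_k=(e_{-1}+e_k)/\sqrt2$ and $n_k=e_{k-1}$.

For 1) and 3), take positive integers with $M_i\le M_{i+1}\le2M_i$ and $\sum_iM_i^{-2}\le1$. *Layer* $i$ is the grid $\{0,1/M_i,\dots,1\}^{d-2}$, placed at height $\sum_{l<i}M_l^{-2}$. For $d=2$ it is a single point. Traverse each layer in snake order, moving between adjacent points from one corner to a corner. Then move straight up to the next layer.

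This lists points $(w_j,H_j)\in[0,1]^{d-2}\times[0,1]$ for $j\ge0$. Put $\Delta_k=M_i^{-2}$ when point $k-1$ lies in layer $i$, and define

$$B_{kj}=\Delta_k-\|w_j-w_{k-1}\|^2-(H_j-H_{k-1}).$$

Then $B_{k,k-1}=\Delta_k$ and $B_{kk}=0$. For $j>k$ we have $B_{kj}\le0$, because point $j$ is either another point of the same grid or is higher by at least $\Delta_k$. Two steps give $B_{k,k+1}\ge-3\Delta_k$.

For $j<k-1$, use $\Delta_{k-l}\le4^l\Delta_k$ and sum over the intervening steps. This gives

$$\|w_j-w_{k-1}\|^2\le4^{k-j}\Delta_k,\qquad 0\le H_{k-1}-H_j\le(4^{k-j}-1)\Delta_k .$$

Hence $|B_{kj}|\le4^{k-j}\Delta_k$.

Let $y_j=(w_j,\|w_j\|^2+H_j)$ and $q_j=(1,y_j/d)/\sqrt2$. The entries of $y_j$ are nonnegative and $\|y_j\|\le d$, so $\|q_j\|\le1$ and $\langle q_i,q_j\rangle\ge\frac12$. Expanding the square shows that $B_{kj}$ is an affine function of $y_j$, with coefficients bounded in terms of $d$. So $B_{kj}=C_d\langle n_k,q_j\rangle$ for some $\|n_k\|\le1$. This is a chain with gaps $\Delta_k/C_d$.

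For 1), use $M^2$ layers with $M_i=M=\lceil(N+1)^{1/d}\rceil$. They contain at least $M^d\ge N+1$ points.

For 3), use $M_i=\lceil Ai^{(1+\zeta)/2}\rceil$ with $A$ large. Layer $l$ has at least $l^{(d-2)/2}$ points. So if point $k-1$ lies in layer $i$, then $i=O(k^{2/d})$, which gives the bound on $\delta_k$. ∎

### 5.2 Proof of Proposition 2.4

**Step 1: membership in $\mathcal P_d$.** Let $a_k=u_k-u_{k+1}$. Since $\sigma_{k+1}\le\sigma_k/K$,

$$\|a_k\|\le2\sigma_k,\qquad \sigma_k/3\le\langle a_k,q_j\rangle\le\sigma_k\quad\text{for all }j.\tag{8}$$

So $f$ is convex and nonnegative, with $f(0)\le\sum_k2D_k\le1$. Its gradient has Lipschitz constant at most $\sum_k4\sigma_k^2/\mu_k\le400\sum_kK^{-2k}\le1$.

Let $P_{ij}=A_{ij}-\eta_i\langle q_i,q_j\rangle$, so that $\langle p_i,q_j\rangle=\gamma_iK^{1-i}P_{ij}$. Then

$$1-\eta_i\le P_{i,i-1}\le1,\quad P_{ii}\ge-\eta_i,\quad P_{ij}\le-\frac{\eta_i}2\ \ (j\ge i),\quad |P_{ij}|\le5^{|i-j|}\ \ (j\le i+1).\tag{9}$$

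For $\theta=\sum_jS_jq_j$ we have

$$\frac{m_i(\theta)}{\gamma_i}=\frac12+K^{1-i}\sum_{j<i}(S_j-K^j)P_{ij}+K^{1-i}\sum_{j\ge i}S_jP_{ij}.\tag{10}$$

In particular, $m_i(0)/\gamma_i\le-\frac12+\eta_i+\frac{25}{K-5}\le-0.4$. Also $\|p_i\|\le\pi_i:=2\gamma_iK^{1-i}/\delta_i$, and $\frac1{2K}\le\pi_{i+1}/\pi_i\le\frac4K$.

Hence $g_0$ is finite, convex and nonnegative, with $g_0(0)=0$. Its Moreau envelope $g$ is convex with a 1-Lipschitz gradient, and $g(0)=g^*=0$. Finally, $\|\theta_0\|\le1$.

**Step 2: descent on $f$ alone.** Consider the flow, or the polygon with the given steps, driven by $-\nabla f$. Set $t_1=0$. *Phase* $k<N$ begins at $t_k$ and ends at the first later grid time $t_{k+1}$ at which $z_k\le0$. If there is no such time, the phase lasts for the rest of the run.

We claim that in phase $k$ we can write $\theta_t=\sum_{j\le k+1}S_jq_j$, with $S_0=1$ and

$$|S_j-K^j|\le\eta_jK^j\ \ (1\le j<k),\qquad 0\le S_k\le(1+\eta_k)K^k,\qquad 0\le S_{k+1}\le0.06\,\eta_kK^k.\tag{11}$$

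We also claim that $-\nabla f$ lies on the segment $[u_k,u_{k+1}]$ at the grid times before $t_{k+1}$.

We use induction on $k$. At time $t_k$ we have $z_j\le0$ for $j<k$, $S_k\le K^k/4$ and $S_{k+1}=0$. From then on, follow the velocity $wu_k+(1-w)u_{k+1}$, where $w=h_k'(z_k)$ is evaluated at the latest grid time. We check below that this velocity equals $-\nabla f$.

This motion increases only $S_k$ and $S_{k+1}$, and by (8) it decreases every $z_j$. As long as the bound on $S_{k+1}$ in (11) holds, (8) and $\eta_j\le2^{k-j}\eta_k$ give

$$\big|z_k-(K^k-S_k)\langle a_k,q_k\rangle\big|\le\sigma_k\Big(\sum_{1\le j<k}\eta_jK^j+S_{k+1}\Big)\le0.07\,D_k\eta_k.\tag{12}$$

In particular, $z_k>0$ at time $t_k$. One step lowers $z_k$ by at most $\sigma_k^2\le\mu_k$, so $z_k\ge-\mu_k$ throughout the phase. The coefficient $S_{k+1}$ grows only after a grid time with $z_k<\mu_k$. By (8), therefore, $S_{k+1}\sigma_k/3\le2\mu_k$, which is the bound on $S_{k+1}$ in (11).

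Now (12) and $z_k\ge-\mu_k$ give $S_k\le(1+\eta_k)K^k$. At the end of the phase, (12) and $z_k\le0$ give $S_k\ge(1-\eta_k)K^k$.

Since $\sum_iS_i\le2K^k$, every $j>k$ has $z_j\ge\sigma_j(K^j/3-2K^k)\ge\mu_j$. Hence at the grid times in question,

$$-\nabla f=wa_k+\sum_{j>k}a_j=wu_k+(1-w)u_{k+1}.$$

This completes the induction. In a completed phase, $S_k$ grows by at least $K^k/2$ at a rate of at most $\sigma_k$. So $t_{k+1}>K^{2k}$.

**Step 3: the relevant pieces of $g_0$.** Let $\theta$ satisfy (11). For $i\le k$, the term of (10) that sums over $j<i$ has absolute value at most $\eta_i\sum_{l\ge1}K^{1-l}10^l\le11\eta_i$. Hence, by (9),

$$\frac{m_k}{\gamma_k}\ge\frac12-\eta_k\big(11+K(1+\eta_k)+0.3K\big)\ge\frac12-2K\eta_k.\tag{13}$$

Put $\Gamma=\gamma_k(\frac12-3K\eta_k)$, so that $\Gamma\ge\gamma_k/4>0$. We show that $m_i(\theta)\le\Gamma$ for $i\notin\{k-1,k\}$.

- *Case $i=k+1$.* In (10), the terms with $j<k$ contribute at most $\eta_k\sum_{l\ge1}K^{-l}2^l5^{l+1}\le\eta_k$. The term $j=k$ contributes at most $\eta_k$, and the last term is nonpositive. So $m_{k+1}\le\gamma_k(1-8K\eta_k)(\frac12+2\eta_k)\le\Gamma$.

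- *Case $i\ge k+2$.* Comparing with the value at $0$ gives $m_i/\gamma_i\le-0.4+2\sum_{l\ge2}K^{1-l}5^l+5/K<0$.

- *Case $i=k-l$ with $l\ge2$.* In the last sum of (10), all terms are nonpositive. Keeping only $j=k-1$ gives $m_i/\gamma_i\le\frac12+11\eta_i-\eta_iK^l/4$. On the other hand, $\gamma_k\ge\gamma_i(1-8Kl\eta_i)$ gives $\Gamma/\gamma_i\ge\frac12-K\eta_i(4l+3)$. It remains to note that $K^l/4\ge11+K(4l+3)$.

By (13), all these pieces, and the zero piece, lie at least $K\eta_k\gamma_k$ below $m_k(\theta)$.

**Step 4: the gradient of $g$.** Let $\tilde g=\max(m_{k-1},m_k)$, or $\tilde g=m_1$ if $k=1$. The minimizer of $\tilde g+\frac12\|\cdot-\theta\|^2$ is $\theta-p$ for some $p\in[p_{k-1},p_k]$, where $p=p_1$ if $k=1$. In particular, $\|p\|\le2K\pi_k$.

By (5), moving from $\theta$ to $\theta-p$ changes each affine piece by at most

$$2K\pi_k\pi_1\le8\gamma_k\eta_1(4/K)^{k-1}\le8\gamma_k\eta_k .$$

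This is less than half the margin from Step 3, so $g_0=\tilde g$ at $\theta-p$. Since $g_0\ge\tilde g$ everywhere, the same point attains the minimum that defines $g(\theta)$. Therefore

$$\nabla g(\theta)=p,\qquad g(\theta)\ge m_k(\theta-p)\ge\Gamma\ge\gamma_k/4 .$$

**Step 5: the barrier is inactive.** For $i\in\{k-1,k\}$ with $i\geq 1$, and $j\in\{k,k+1\}$, (9) gives

$$-\langle p_i,u_j\rangle\ge\tfrac12\sigma_{k+1}\gamma_kK^{1-k}\eta_k\ge\frac{D_k\eta_k\gamma_k}{4K^{2k}}.$$

Also $\|\nabla g\|\le2K\pi_k=4\gamma_k/(\delta_kK^{k-2})$. By (6), at the grid times of phase $k$ before $t_{k+1}$,

$$\langle\nabla f,\nabla g\rangle-\beta\|\nabla g\|^\tau\ge\frac{D_k\eta_k\gamma_k}{8K^{2k}}>0.\tag{14}$$

Thus $v=\nabla f$ near each of these points. Every run therefore coincides with descent on $f$, by induction for iterates and by local uniqueness for the flow. A time $t\le K^{2k}$ belongs to a phase $j\le k$, so $g(\theta_t)\ge\gamma_j/4\ge\gamma_k/4$. ∎

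### 5.3 Proofs of Theorems 3.1 and 3.2

For $\tau=2$ and $\beta=1$, condition (6) reads

$$\gamma_k\le\frac{D_k\eta_k\delta_k^2}{128K^4}.\tag{15}$$

*Proof of Theorem 3.1.* Let $N=1+\lceil\log T/\log K^2\rceil$, and take the chain from part 1) or 2) of Lemma 2.3. Put $D_k=\eta_k=1/(16KN)$, and choose $\gamma_1$ with equality in (15). Then (5) holds, and

$$\gamma_k\ge\Big(1-\frac1{2N}\Big)^N\gamma_1\ge\frac{\gamma_1}2 .$$

Proposition 2.4 gives $g(\theta_t)\ge\gamma_1/8=c\,\delta^2/N^2$ for $t\le T$. This yields both stated bounds.

To make the minimizer unique, replace $g$ by $(1-\rho)g+\frac\rho2\|\theta\|^2$. Up to time $T$, all runs lie in one bounded set, and the margin in (14) is bounded away from zero. For small $\rho>0$ the runs are therefore unchanged, and the lower bound loses at most a factor of two. ∎

*Proof of Theorem 3.2.* It suffices to prove the bound with exponent $\omega=2+\zeta+4(1+\zeta)/d$ for each $\zeta\in(0,1]$. Use the chain from part 3) of Lemma 2.3, with

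$$\eta_k=\frac{\omega}{8K(k+k_0)},\qquad D_k=\eta_k(k+k_0)^{-\zeta},$$

where $k_0$ is large. Then $\gamma_k\asymp\gamma_1k^{-\omega}$ and $D_k\eta_k\delta_k^2\ge c\,k^{-\omega}$. So (5) and (15) hold if $\gamma_1$ is small. Apply Proposition 2.4 with $k=\lceil\log T/\log K^2\rceil$. ∎

### 5.4 Proofs of Theorem 3.3 and Corollary 3.4

Translate so that $\theta^*=0$, $g^*=0$ and $\inf f=0$. We use two lemmas, proved afterwards.

**Lemma 5.1.** *Let $f,g\ge0$ be convex and continuously differentiable, with $g(0)=0$. Let $\theta_t$, $0\le t\le T$, be a piecewise $C^1$ curve with $\|\theta_0\|\le R$ and $g(\theta_t)>0$. Suppose that its right derivative satisfies*

$$\frac d{dt}g(\theta_t)\le-\beta\|\nabla g(\theta_t)\|^2,\tag{16}$$

$$\langle\dot\theta_t,\theta_t-y\rangle\le f(y)-f(\theta_t)+\xi\qquad\text{whenever }g(y)\le g(\theta_t).\tag{17}$$

*If $\xi\ge0$, $f(0)+\xi\le D$ and $\xi\Lambda\le D$, then (7) holds.*

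**Lemma 5.2.** *Let $d\ge2$, and let $a_i,b_i$ $(1\le i\le m)$ lie in the unit ball of $\mathbb R^d$. Suppose that $\langle b_i,a_i\rangle\ge\delta>0$, and that $\langle b_i,a_j\rangle\le\frac12\langle b_i,a_i\rangle$ for $j>i$. Then $m\le C_d\delta^{-d/2}$.*

*Proof of Theorem 3.3.* 1) Until the flow stops, the barrier gives (16). Convexity and $\lambda\ge0$ give

$$\langle-v(\theta),\theta-y\rangle\le f(y)-f(\theta)+\lambda\big(g(y)-g(\theta)\big),\tag{18}$$

which implies (17) with $\xi=0$. Apply Lemma 5.1.

2) Put $U=T^{1/6}$. The step size is $\epsilon=U^{-5}$, and the $T$ steps take time $U$. Since $g(\theta_0)\le\frac12$, the claim is immediate if $U<720$. It is also immediate if some iterate has $g\le1/U$. Assume that neither happens.

We show by induction that $\|\theta_t\|^2\le1+4t$. Consider an iterate $\bar\theta$ with $\|\bar\theta\|^2\le5U$. There $\|\nabla f\|\le\sqrt2+\|\bar\theta\|$ and $\|\nabla g\|\le\|\bar\theta\|$, so by (1) and (4),

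$$\|v\|\le\|\nabla f\|+\|\nabla g\|\le V:=6\sqrt U .$$

Convexity gives $\|\nabla g(\bar\theta)\|^2\ge1/(5U^3)\ge4\epsilon V^2$.

Let $\theta=\bar\theta-hv$ with $0\le h\le\epsilon$. Then $\|\nabla g(\theta)\|\le\frac32\|\nabla g(\bar\theta)\|$, and by (4),

$$\langle\nabla g(\theta),v\rangle\ge\tfrac12\|\nabla g(\bar\theta)\|^2-\epsilon V^2\ge\tfrac14\|\nabla g(\bar\theta)\|^2\ge\tfrac19\|\nabla g(\theta)\|^2 .$$

This is (16) with $\beta=1/9$. In particular, $g(\theta)\le g(\bar\theta)$.

Apply (18) at $\bar\theta$ and use $f(\theta)\le f(\bar\theta)+2\epsilon V^2$. This gives (17) with $\xi=3\epsilon V^2=108U^{-4}\le1$. Taking $y=0$ in (17) continues the induction. Lemma 5.1 now applies on $[0,U]$, with $R=1$ and $D=2$. ∎

Corollary 3.4 follows from (4) and Theorems 3.1 and 3.3.

*Proof of Lemma 5.1.* Write $r=\|\theta_t\|$, $G=g(\theta_t)$ and $s=t+R^2/(2D)$. Then $\int_0^Tdt/s=\Lambda$. Taking $y=0$ in (17) gives

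$$r^2\le2Ds.\tag{19}$$

**Step 1: a Lyapunov function.** Define

$$\Psi_t(y)=f(y)+\frac{\|y-\theta_t\|^2+\|y\|^2}{2s},\qquad M(t)=\min_{g(y)\le G_t}\Psi_t(y),\qquad W(t)=\frac{2D-M(t)}{G_t}.$$

By (19), $0\le M\le\Psi_t(0)\le2D$. Hence $0\le W\le2D/G$.

Let $y$ be the minimizer at time $t$. The function $\Psi_t$ is $(2/s)$-strongly convex, and $\theta_t$ is feasible. So $\Psi_t(\theta_t)\ge\Psi_t(y)+\|\theta_t-y\|^2/s$, that is,

$$f(y)-f(\theta_t)\le\frac{r^2-\|y\|^2-3\|\theta_t-y\|^2}{2s}.$$

Differentiate $\Psi_t(y)$ with $y$ held fixed and apply (17). Since $2\|y\|^2+4\|\theta_t-y\|^2\ge\frac43r^2$,

$$\partial_t\Psi_t(y)\le\frac{r^2-2\|y\|^2-4\|\theta_t-y\|^2}{2s^2}+\frac\xi s\le-\frac{r^2}{6s^2}+\frac\xi s.\tag{20}$$

For $h>0$, let $\rho=G_{t+h}/G_t\le1$. By convexity of $g$, the point $\rho y$ is feasible at time $t+h$. So

$$M(t+h)\le\rho\,\Psi_{t+h}(y)+(1-\rho)\,2D.\tag{21}$$

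The minimizer at time $t+h$ is feasible at time $t$, and all minimizers satisfy $\|y\|^2\le4Ds$. Together with (21), this shows that $M$ is continuous.

Rearranging (21) gives $W(t+h)-W(t)\ge(\Psi_t(y)-\Psi_{t+h}(y))/G_t$. By (20), the lower right Dini derivative of $W$ is at least

$$\frac1G\Big(\frac{r^2}{6s^2}-\frac\xi s\Big).$$

**Step 2: halving the main loss.** Let $I$ be the interval on which $\gamma\le G\le2\gamma$. Put $\ell=\int_Idt/s$ and $X=6\sqrt{D/(\beta\gamma)}$. Integrating the last bound, and (16), gives

$$\int_I\frac{r^2}{s^2}\,dt\le36D,\qquad \int_I\|\nabla g\|^2dt\le\frac\gamma\beta.\tag{22}$$

On $I$, convexity gives $r\|\nabla g\|\ge\langle\nabla g,\theta_t\rangle\ge\gamma$. By (22) and the Cauchy–Schwarz inequality,

$$\ell\le X.\tag{23}$$

Suppose that $\ell>0$. By (22) and Markov's inequality, the times in $I$ at which

$$r^2\le\frac{144Ds}{\ell}\qquad\text{and}\qquad\|\nabla g\|^2\le\frac{4\gamma}{\beta\ell s}$$

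form a closed set of $dt/s$-measure at least $\ell/2$. Choose such times greedily so that $s_{i+1}\ge4s_i$. There are at least $\ell/(2\log4)\ge\ell/3$ of them. At these times, put

$$a_i=\theta\,\sqrt{\frac{\ell}{144Ds_i}},\qquad b_i=\nabla g(\theta)\,\sqrt{\frac{\beta\ell s_i}{4\gamma}}.$$

These vectors lie in the unit ball, and $\langle b_i,a_i\rangle\ge\ell/(4X)$.

For $t'>t$, convexity and the decrease of $G$ give $\langle\nabla g(\theta_t),\theta_{t'}\rangle\le\langle\nabla g(\theta_t),\theta_t\rangle$. Hence $\langle b_i,a_j\rangle\le\frac12\langle b_i,a_i\rangle$ for $j>i$. Lemma 5.2 yields $\ell/3\le C_d(4X/\ell)^{d/2}$, that is,

$$\ell\le C_d'\,X^{d/(d+2)}.\tag{24}$$

**Step 3: summing over levels.** Sum (23) and (24) over $\gamma=2^jG_T$, $j\ge0$. Both sums are geometric, so

$$\Lambda\le\frac6{1-2^{-1/2}}\Big(\frac D{\beta G_T}\Big)^{1/2},\qquad \Lambda\le C_d''\Big(\frac D{\beta G_T}\Big)^{d/(2d+4)}.$$

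Solving for $G_T$ gives (7). ∎

*Proof of Lemma 5.2.* Let $\rho_i=\|a_i\|_\infty$ and $\bar a_i=a_i/\rho_i$. Group the indices by a facet of $[-1,1]^d$ containing $\bar a_i$, and by the integer $l\ge0$ with $(2/3)^{l+1}<\rho_i\le(2/3)^l$.

Within a group, $j>i$ implies $\langle b_i,\bar a_j\rangle\le\frac34\langle b_i,\bar a_i\rangle$. Therefore

$$\langle b_i,\bar a_i-\bar a_j\rangle\ge h:=\tfrac14\delta\,(3/2)^l .$$

A nonempty group has $h\le\frac14\langle b_i,\bar a_i\rangle\le\sqrt d/4$.

For each index of the group except the last, project $b_i$ onto the directions parallel to the facet and normalize it to a unit vector $\nu_i$. Then $\langle\nu_i,\bar a_i-\bar a_j\rangle\ge h$ for later $j$. In the hyperplane of the facet, consider the caps

$$\{\bar a_i+w:\ \|w\|\le1,\ \langle\nu_i,w\rangle>1-h\}.$$

They are disjoint. Indeed, $\bar a_i+w=\bar a_j+w'$ with $j>i$ would give $\langle\nu_i,w'\rangle>1$.

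Each cap has $(d-1)$-dimensional volume at least $c_dh^{d/2}$, and all of them lie in a cube of side 4. So the group has at most $C_dh^{-d/2}$ members. Summing over $l$ and the $2d$ facets proves the lemma. ∎

### 5.5 Proof of Proposition 3.5

1) Inequality (19) follows from (18) and holds for any barrier. Hence $\dot G\le-\beta G^\tau(2Ds)^{-\tau/2}$. Integration gives $G^{1-\tau}\ge c\,t^{1-\tau/2}$ for $t\ge1$.

2) Use the infinite chain of Lemma 2.3 with $d=2$ and $\zeta=1$. Put $D_k=\eta_k=(k+k_0)^{-2}$ with $k_0$ large. Condition (6) takes the form

$$\gamma_k^{\tau-1}\le c_{\beta,\tau}\,D_k\eta_k\delta_k^\tau K^{(\tau-2)k}.$$

The right side is bounded away from zero, so (5) and (6) hold for small $\gamma_1$. Since $\sum_k\eta_k<\infty$, we have $\inf_k\gamma_k>0$. Apply Proposition 2.4. ∎

### 5.6 Proof of Theorem 3.6

Take $0<\zeta<(\tau-1)/2$ and put $a=2(1+\zeta)/(\tau+1)<1$. Choose an even integer $p$ for which $\rho=a/(1-1/p)<1$.

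**The main loss.** Let $X:\mathbb R\to\mathbb R$ be smooth, concave and increasing, equal to $x^\rho$ for $x\ge1$ and affine for $x\le0$. Let $\psi$ be smooth, convex and nondecreasing, with $\psi(z)=0$ for $z\le\frac14$ and $\psi(z)=z-\frac12$ for $z\ge\frac34$. Define

$$g(x,y)=\psi\Big(\big(1+X(x)^p+y^p\big)^{1/p}-X(x)\Big).$$

The argument of $\psi$ is convex in $(X,y)$ and nonincreasing in $X$, so $g$ is convex. Its first and second derivatives are bounded, and $g(x,0)=0$ for large $x$.

**The trajectory.** For $x\ge1$, put

$$c(x)=1+x^{-\zeta},\qquad Y(x)=\big((X+c)^p-X^p-1\big)^{1/p}.$$

On the curve $y=Y(x)$ we have $g=c-\frac12$, and

$$\partial_yg=\Big(\frac Y{X+c}\Big)^{p-1},\qquad \partial_xg=X'\Big(\Big(\frac X{X+c}\Big)^{p-1}-1\Big).$$

Along this curve, with $\phi=\beta\|\nabla g\|^\tau$, define

$$\omega=\frac\phi{|c'|},\qquad \lambda=\frac{\omega\,(1+Y'^2)}{|c'|},\qquad b=\omega Y'+\lambda\,\partial_yg .$$

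Each of these functions of $x$ is a power of $x$ times a smooth function of finitely many negative powers of $x$. The smooth factor remains smooth when those arguments reach zero. Differentiation therefore lowers the leading power by one. Using $1+\zeta=a(\tau+1)/2$, we find

$$Y\asymp x^a,\quad \partial_xg=O(1/x),\quad \partial_yg\asymp\|\nabla g\|\asymp x^{-a},\quad \omega\asymp x^{-a(\tau-1)/2},\quad \lambda\asymp x^a,\quad b=O(1).$$

In particular, $b,b',b'',Y'$ and $Y''$ are bounded.

**The side loss.** Let $\chi$ be smooth, zero for $x\le1$ and one for $x\ge2$. Set

$$f(x,y)=-\chi(x)\,b(x)\sin\big(y-Y(x)\big),$$

extended by zero for $x\le1$. This function is bounded, as are its first and second derivatives. On the curve, for $x\ge2$, we have $\nabla f=b\,(Y',-1)$.

Consider the vector $\nabla f+\lambda\nabla g+\omega(1,Y')$ on the curve. Its second coordinate vanishes by the definition of $b$. Its inner product with $(1,Y')$ equals $\lambda c'+\omega(1+Y'^2)=0$. So the vector is zero.

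Consequently $\nabla f+\lambda\nabla g=-\omega(1,Y')$, and the inner product of this vector with $\nabla g$ is $-\omega c'=\phi$. Since $\lambda>0$, it is the vector $v$ of (1).

The field $v$ is locally Lipschitz near the curve. The flow from $(2,Y(2))$ therefore follows the curve, with $\dot x=\omega(x)$. Since $1+a(\tau-1)/2=a\tau-\zeta$, this gives $x\asymp t^{1/(a\tau-\zeta)}$. With $\kappa=a\tau/(a\tau-\zeta)$, we obtain

$$g(\theta_t)\to\tfrac12,\qquad \phi\asymp x^{-a\tau}\asymp t^{-\kappa},\qquad \|v\|^2\asymp x^{-a(\tau-1)}\asymp t^{-\kappa(1-1/\tau)}.$$

Finally, $\kappa>1$, and $\kappa\to1$ as $\zeta\to0$. ∎
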